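\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Towards a Simple Analysis of Noise Annealing\\ in Training a Convolutional Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on a two-layer non-overlapping convolutional network can stall at a spurious local optimum. Zhou, Liu, Li, Lin, Zhou and Zhao (2019) showed that perturbed gradient descent with noise annealing nevertheless reaches the global optimum in polynomial time, from any initial filter. We give a short, self-contained proof of their theorem. The recursion for the output weight is linear and can be solved explicitly. Under large noise, one inequality for a Laplace transform then controls the filter on the whole sphere. Under small noise, the filter converges by a deterministic induction. The proof allows a wider range of parameters than the original and gives smaller iteration bounds.
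\end{abstract}

\section{Introduction}

Noise often helps first order methods to train neural networks, but there are few models with bad local optima in which this can be proved. One of them is the two-layer non-overlapping convolutional network with Gaussian input, trained to imitate a teacher network. \citet{du2018} found that its population loss has a spurious local optimum, which can attract randomly initialized gradient descent (GD) with constant probability. \citet{zhou2019} then showed that the difficulty disappears when gradients are evaluated at randomly perturbed points. An epoch with large noise (Phase I) brings the iterate into the basin of the global optimum, and an epoch with small noise (Phase II) makes it converge.

Their proof follows the iterate through a sequence of regions, in which the gradient satisfies a partial dissipativity condition. It shows that each region is reached, and then that the progress is not lost. Altogether it takes two dissipativity theorems and twelve lemmas, with five stopped martingale arguments and several integrations in polar coordinates. We therefore ask:
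\begin{center}
\textbf{\emph{Can global convergence be proved without following the iterate from region to region?}}
\end{center}
It can, because of three observations.
\begin{enumerate}
\item The output weight obeys a stable linear recursion, which sees the filter only through one bounded scalar. Solving the recursion gives all the bounds on the output weight, in both phases, with one use of Azuma's inequality.
\item Under large noise, the filter drifts towards the teacher's filter with no bias term. A single recursion for a Laplace transform then shows that it leaves the spurious optimum, approaches the teacher, and stays close.
\item Under small noise, the error in the filter update is small for every value of the noise. No further probability is needed.
\end{enumerate}
Apart from the gradient formulas that define the algorithm, the only result we quote is Azuma's inequality for vectors. Section \ref{sec_discuss} credits the ideas we borrow.

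Section \ref{sec_model} recalls the model and the algorithm. Section \ref{sec_theory} derives the two convergence theorems from five lemmas, which are proved in Appendices \ref{app_pre}--\ref{app_II}. Section \ref{sec_discuss} compares the statements with the original ones. In particular, the constant in the original Phase I step size has to hide a logarithm, as Appendix \ref{app_log} shows.

\medskip
\noindent\textbf{Notations}: $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\preceq$ is the semidefinite order, and $\one$ is the all-ones vector. We write $\hat u=u/\norm u$, $\angle(u,v)$ for the angle between two vectors, and $\BB_u(\rho)$ for the ball with center $u$ and radius $\rho$. As in \citet{zhou2019}, the norm of the teacher's output weight $a^*$ is treated as a constant. The positive constants $c,C$ may change from line to line. They depend only on $\norm{a^*}$ and, in Phase I, on the constant noise level $\rho_a$. The constants $C_w,c_1,c_2$ in the theorems are chosen after them.

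\section{Model and Algorithm}\label{sec_model}

\subsection{Neural Network Model}

The network is $f(Z,w,a)=a^\top\sigma(Z^\top w)$. Here $\sigma$ is the ReLU, $Z\in\RR^{p\times k}$ has independent $N(0,1)$ entries, $w\in\RR^p$ is the filter, and $a\in\RR^k$ is the output weight. Given a teacher $(w^*,a^*)$ with $\norm{w^*}=1$, the problem is
\[
\min_{\norm w=1,\ a}\ \cL(w,a)=\tfrac12\,\EE_Z\big(f(Z,w,a)-f(Z,w^*,a^*)\big)^2 .
\]
We assume $p\ge2$ and $a^*\neq0$, since otherwise the filter cannot move or cannot be identified. Let
\[
\lambda=\frac{\pi-1}{2\pi},\qquad H=\lambda I+\frac{\one\one^\top}{2\pi},\qquad
g(\psi)=(\pi-\psi)\cos\psi+\sin\psi,\qquad d(\psi)=\frac{\pi-g(\psi)}{2\pi}.
\]
The matrix $H$ has at most two distinct eigenvalues, and they lie in $[\lambda,k/2]$, where $\lambda>1/3$. At a point $(u,b)$ with $\psi=\angle(u,w^*)$, the algorithm uses the gradients
\begin{align}
\nabla_a\cL(u,b)&=H(b-a^*)+d(\psi)\,a^*,\label{grad_a}\\
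\nabla_w\cL(u,b)&=(b^\top Hb)\,u-\frac{b^\top a^*}{2\pi}\big((\pi-\psi)w^*+\sin\psi\;\hat u\big)-\frac{b^\top(\one\one^\top-I)a^*}{2\pi}\,\hat u .\label{grad_w}
\end{align}
These are the formulas of \citet[Appendix A]{zhou2019} in matrix notation. We keep the convention on which their analysis rests: when $\norm u\ne1$, the gradient \eqref{grad_a} is taken at the normalized filter $\hat u$.

\subsection{Optimization Algorithm}

An epoch of perturbed GD has a step size $\eta\in(0,1)$ and noise levels $\rho_w,\rho_a$. Iteration $t$ draws independent uniform vectors $\xi_t\in\BB_0(\rho_w)$ and $\epsilon_t\in\BB_0(\rho_a)$, and forms $u_t=w_t+\xi_t$ and $b_t=a_t+\epsilon_t$. With $P_t=I-w_tw_t^\top$, it then sets
\[
a_{t+1}=a_t-\eta\nabla_a\cL(u_t,b_t),\qquad
w_{t+1}=\frac{w_t+\eta v_t}{\norm{w_t+\eta v_t}},\qquad v_t=-P_t\nabla_w\cL(u_t,b_t).
\]
Noise annealing runs one epoch with large noise and then one with small noise. The first starts from any unit vector $w_0$ and any $a_0\in\BB_0(|\one^\top a^*|/\sqrt k)$, so that $\norm{a_0}\le\norm{a^*}$. The second starts where the first ends, with $t$ reset to zero.

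Write $\phi_t=\angle(w_t,w^*)$ and $\psi_t=\angle(u_t,w^*)$. Let $\cF_t$ be the history before $(\xi_t,\epsilon_t)$ is drawn, and let $\EE_t=\EE[\,\cdot\mid\cF_t]$. Note that $\norm{P_tw^*}=\sin\phi_t$. Since $P_tu_t=P_t\xi_t$,
\begin{equation}\label{v}
v_t=\frac{b_t^\top a^*}{2\pi}\big((\pi-\psi_t)P_tw^*+\sin\psi_t\,P_t\hat u_t\big)
+\frac{b_t^\top(\one\one^\top-I)a^*}{2\pi}P_t\hat u_t-(b_t^\top Hb_t)P_t\xi_t .
\end{equation}

\section{Convergence Analysis}\label{sec_theory}

Fix a failure probability $\delta\in(0,1)$. In either epoch, let
\[
\ell=\log\frac{3}{\eta\delta},\qquad T=\lfloor\eta^{-3}\rfloor,\qquad R=I-\eta H,\qquad r=1-\eta\lambda,\qquad \bar d_t=\EE_t\,d(\psi_t).
\]
All our step sizes satisfy $\eta k\le1$, so $0\preceq R\preceq rI$. Both phases use the following solution of the recursion for $a_t$, proved in Appendix \ref{app_pre}.

\begin{lemma}\label{lem_a}
Suppose $\eta k\le1$, and let $D_t=\eta\sum_{s<t}\bar d_sR^{t-1-s}$. Define $N_t$ by
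\begin{equation}\label{a}
a_t=(I-D_t)a^*+R^t(a_0-a^*)-N_t .
\end{equation}
Let $\nu=3(\rho_a+2\norm{a^*})\sqrt{k\eta\ell}$ and $\cG_t=\{\norm{N_s}\le\nu\text{ for all }s\le t\}\in\cF_t$. Then $\PP(\cG_T)\ge1-\delta/2$. Moreover, $D_t\succeq0$ and $\norm{HD_t}\le1/2$. If $\bar d_s\le\chi\lambda$ for all $s<t$, then $D_t\preceq\chi(1-r^t)I$.
\end{lemma}

Thus $a_t^\top a^*$ becomes positive whenever $\bar d_t$ stays below $\lambda$ by some margin. In Phase I the margin comes from the noise. In Phase II it comes from the accuracy of the filter.

\subsection{Phase I: Leaving the Spurious Optimum}

\begin{theorem}\label{thm_I}
Let $\rho_a>0$ be any constant. There are constants $C_w,c_1>0$ such that the following holds. Suppose $\norm{w_0}=1$, $\norm{a_0}\le2\norm{a^*}$,
\[
\rho_w\ge C_wkp^2\qquad\text{and}\qquad \eta\ell\le\frac{c_1}{k^2p\rho_w^2}.
\]
Let $m_a=\norm{a^*}^2/(10p)$ and $M_a=2\norm{a^*}^2$. Then there is $T_1=O(p\ell/\eta)$ such that, with probability at least $1-\delta$, every $t\in[T_1,T]$ satisfies $\phi_t\le5\pi/12$ and
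\begin{equation}\label{out}
m_a\le a_t^\top a^*\le M_a,\qquad \norm{a_t}\le2\norm{a^*},\qquad (\one^\top a^*)\,\one^\top(a_t-a^*)\le m_a .
\end{equation}
\end{theorem}

The theorem allows $w_0=-w^*$, the filter of the spurious optimum. Its proof has three lemmas, established in Appendix \ref{app_I}.

\begin{proof}
Large noise makes the direction of $u_t$ almost uniform, wherever $w_t$ is. This has two consequences.

\begin{lemma}\label{lem_noise}
If $\rho_w\ge6p^2$, then $\bar d_t\le(1-\frac1{9p})\lambda$. If also $a_t^\top a^*\ge0$, then
$\EE_t\,v_t^\top w^*\ge\frac1{16}\,a_t^\top a^*\sin^2\phi_t$.
\end{lemma}

Inserting the first bound into \eqref{a} locates $a_t$. This also determines the second moment of $v_t$ up to a constant factor.

\begin{lemma}\label{lem_size}
Suppose $\norm{a_0}\le2\norm{a^*}$, $\rho_w\ge C_wkp^2$ and $k^3p^2\eta\ell\le c_1$, with $C_w$ large and $c_1$ small. Let $t\ge t_0=\lceil3\ell/\eta\rceil$. Then on $\cG_t$ the bounds \eqref{out} hold, and
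\[
\kappa S\le\EE_t\norm{v_t}^2\le S,\qquad \norm{v_t}\le Ck\rho_w .
\]
Here $\kappa\in(0,1]$ is a constant, and $S\in[c\rho_w^2,Ck^2\rho_w^2]$ is deterministic and does not depend on $t$.
\end{lemma}

The last lemma applies to any random walk on the sphere with tangent steps $\eta v_t$.

\begin{lemma}\label{lem_escape}
Let $\kappa,\mu\in(0,1]$, $S\ge1$ and $630\,\eta\ell S\le\mu$. Suppose that for every $t\ge t_0$, on $\cG_t$,
\[
\EE_t\,v_t^\top w^*\ge\mu\sin^2\phi_t,\qquad \kappa S\le\EE_t\norm{v_t}^2\le S,\qquad\norm{v_t}\le S/\mu .
\]
Then there is $n=O(\ell/(\kappa\eta\mu))$ such that
\[
\PP\big(\cG_T\text{ holds and }\phi_t>5\pi/12\text{ for some }t\in[t_0+n,T]\big)\le\delta/2 .
\]
\end{lemma}

Since $\rho_w^2\ge kp$, the assumptions of the theorem imply those of Lemma \ref{lem_size}. Lemma \ref{lem_noise} then gives the drift condition of Lemma \ref{lem_escape}, with $\mu=\min\{1,m_a/16\}\ge c/p$. For large $C_w$, the bound $S\ge c\rho_w^2$ gives $S\ge1$ and $\norm{v_t}\le S$. For small $c_1$, we have $630\,\eta\ell S\le Cc_1/p\le\mu$. So Lemma \ref{lem_escape} applies. As $\PP(\cG_T)\ge1-\delta/2$, the theorem holds with $T_1=t_0+n$.
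\end{proof}

\subsection{Phase II: Reaching the Global Optimum}

By Theorem \ref{thm_I}, the second epoch starts from a point with
\begin{equation}\label{start}
\phi_0\le\frac{5\pi}{12},\qquad\norm{a_0}\le2\norm{a^*},\qquad
a_0^\top a^*\ge\max\big\{0,\ (\one^\top a^*)\,\one^\top(a_0-a^*)\big\}.
\end{equation}

\begin{theorem}\label{thm_II}
There is a constant $c_2>0$ such that the following holds for every $\gamma\in(0,1]$. Suppose \eqref{start} holds, and
\[
\rho_w\le\frac{c_2\sqrt\gamma}{k},\qquad\rho_a\le c_2,\qquad\eta\ell\le\frac{c_2^2\gamma}{k}.
\]
Then there is $T_2=O\big(\frac1\eta\log\frac2\gamma\big)$ such that, with probability at least $1-\delta$, every $t\in[T_2,T]$ satisfies
\[
\norm{w_t-w^*}^2\le\gamma\qquad\text{and}\qquad\norm{a_t-a^*}^2\le\gamma .
\]
\end{theorem}

\begin{proof}
We show that the conclusion holds on $\cG_T$. Note that $\nu\le Cc_2\sqrt\gamma$. The filter is handled by the next lemma, proved in Appendix \ref{app_II}.

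\begin{lemma}\label{lem_w}
Under the assumptions of Theorem \ref{thm_II}, $\psi_t\le\phi_t+2\rho_w$ for every value of $\xi_t$. Moreover, on $\cG_T$, we have $\phi_t\le Ce^{-c\eta t}+Ck\rho_w$ for all $t\le T$.
\end{lemma}

Hence $\phi_s+2\rho_w\le Cc_2\sqrt\gamma$ for $t_2\le s\le T$, where $t_2=O(\frac1\eta\log\frac2\gamma)$. For these $s$ and small $c_2$, we get $\norm{w_s-w^*}\le\phi_s\le\sqrt\gamma$. We also get $\bar d_s\le Cc_2\sqrt\gamma$, because $d(\psi)\le\min\{1/2,\psi^2/4\}$ by \eqref{g} below. Split the sum defining $D_t$ at $s=t_2$. Then \eqref{a} gives
\[
\norm{a_t-a^*}\le\norm{D_t}\norm{a^*}+3r^t\norm{a^*}+\nu\le Cr^{t-t_2}+Cc_2\sqrt\gamma\qquad(t_2\le t\le T).
\]
For small $c_2$, this is at most $\sqrt\gamma$ after $O(\frac1\eta\log\frac2\gamma)$ further iterations.
\end{proof}

Now take $\rho_w=C_wkp^2$ in Phase I, and the largest permitted step size in each phase. The two theorems show that perturbed GD reaches squared error $\gamma$ in $\tilde O(k^4p^6+k/\gamma)$ iterations, with probability at least $1-2\delta$. Here $\tilde O$ hides logarithmic factors.

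\section{Discussions}\label{sec_discuss}

\noindent\textbf{Comparison with \citet{zhou2019}.} The table lists the parameters of the two convergence theorems in their Section 3 next to ours. In Phase I, $\rho_w$ is a large constant times $kp^2$ and $\rho_a$ is a constant. In Phase II, $\rho_a$ is at most a small constant. We take $\delta,\gamma\le1/2$, so that the logarithms are bounded away from zero.
\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l}
\hline
 & \citet{zhou2019} & This paper\\
\hline
Phase I step & $\eta=C_6\big(k^4p^6\max\{1,p\log\frac1\delta\}\big)^{-1}$ & $\eta\ell\lesssim(k^4p^5)^{-1}$\\
$m_a$ & of order $\norm{a^*}^2/p$ & $\norm{a^*}^2/(10p)$\\
$M_a$ & $4(\one^\top a^*)^2+(3+C_7/p)\norm{a^*}^2$ & $2\norm{a^*}^2$\\
$T_1$ & $\tilde O\big(\frac p\eta\log\frac1\eta\log\frac1\delta\big)$ & $O\big(\frac p\eta\log\frac1{\eta\delta}\big)$\\
\hline
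Phase II noise & $\rho_w\lesssim\gamma/(kp)$ & $\rho_w\lesssim\sqrt\gamma/k$\\
Phase II step & $\eta=C_{11}\big(\max\{k^4p^6,\frac{k^2p}\gamma\}\max\{1,p\log\frac1\gamma\log\frac1\delta\}\big)^{-1}$ & $\eta\ell\lesssim\gamma/k$\\
$T_2$ & $\tilde O\big(\frac p\eta\log\frac1\gamma\log\frac1\delta\big)$ & $O\big(\frac1\eta\log\frac1\gamma\big)$\\
\hline
Horizon & $\tilde O(\eta^{-2})$ & $\eta^{-3}$\\
\hline
\end{tabular}
\end{center}

Their Phase I step size gives $k^4p^5\eta\ell=O\big(C_6(\log\frac2{C_6}+p^{-2}\log k)\big)$. It therefore meets our condition with a small constant $C_6$ when $\log k\le p^2$, and with $C_6$ of order $1/\log(2k)$ for every $k$. This agrees with their proof, which chooses the step size as $\tilde O(k^{-4}p^{-6})$. The logarithm cannot be avoided: by Proposition \ref{prop_log}, the statement fails for large $k$ if $C_6$ does not depend on $k$.

Their Phase II parameters meet our conditions when the constants are small. Their statement repeats only two properties of the Phase I output, namely the bounds on $\phi_0$ and $a_0^\top a^*$. Their proof also uses the Phase I bound on $(\one^\top a^*)\one^\top(a_0-a^*)$, and absorbs $\log\norm{a_0-a^*}$ into $\tilde O$. We list these requirements in \eqref{start}. Theorem \ref{thm_I} supplies them, so the two-epoch result needs no additional assumption. We do not treat the mini-batch extension, which they state without proof.

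\medskip
\noindent\textbf{The Two Roles of Noise.} Noise first makes $a_t^\top a^*$ positive, whatever the filter does. This turns $-w^*$ into a repelling point, but the drift still vanishes there. Noise then moves the filter off this point, since every tangent step from $-w^*$ increases $\cos\phi_t$. In the recursion \eqref{laplace}, the first effect enlarges the argument of the Laplace transform, and the second gives a factor smaller than one.

\medskip
\noindent\textbf{Related Works.} The importance of the sign of $a^\top a^*$, and of controlling $\one^\top a$, was identified by \citet{du2018}. From \citet{zhou2019} we take the division into two phases and the estimate $\EE g\ge1+\Omega(1/p)$. The ball inclusion and the reflection in the proof of Lemma \ref{lem_noise} are also theirs; we combine these with two pointwise inequalities in place of polar integration. \citet{liu2019} apply partial dissipativity to noiseless GD on a residual version of the model, where the initial angle is acute. In their first stage the filter barely moves while $a_t^\top a^*$ grows, and the proof of Lemma \ref{lem_w} opens with the same idea.

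Exponential moments are a standard tool in drift analysis \citep{hajek1982}. Recursive bounds on moment generating functions were used for convex stochastic gradient descent by \citet{harvey2019} and \citet{bajovic2022}. Iterating the argument of a Laplace transform is the classical way to study branching processes with immigration \citep{kawazu1971}, which $1+\cos\phi_t$ resembles near zero. Lemma \ref{lem_escape} adapts these techniques to the sphere.

\appendix

\section{Preliminaries}\label{app_pre}

As a function of $x=\cos\psi$, $g$ takes the values $0,1,\pi$ at $x=-1,0,1$. Its first derivative is $\pi-\arccos x\in[0,\pi]$, and its second derivative is $(1-x^2)^{-1/2}\ge1$. Expanding at $x=0$ and at $x=1$ gives
\begin{equation}\label{g}
g(\psi)\ge\max\Big\{0,\ 1+\frac\pi2\cos\psi+\frac12\cos^2\psi\Big\},\qquad
0\le d(\psi)\le\min\Big\{\frac12,\frac{\psi^2}4\Big\}.
\end{equation}
We use Azuma's inequality in the following form \citep[Theorem 3.5]{pinelis1994}. If $X_s$ are martingale differences in a Euclidean space and $\norm{X_s}\le\beta_s$ for deterministic numbers $\beta_s$, then
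\begin{equation}\label{azuma}
\PP\Big(\big\lVert\textstyle\sum_sX_s\big\rVert\ge\nu\Big)\le2\exp\Big(-\nu^2\big/\big(2\sum_s\beta_s^2\big)\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem_a}]
By \eqref{grad_a}, $a_{t+1}-a^*=R(a_t-a^*)-\eta H\epsilon_t-\eta\,d(\psi_t)a^*$. Unrolling this gives \eqref{a} with
\[
N_t=\sum_{s<t}\eta R^{t-1-s}H\Big(\epsilon_s+\big(d(\psi_s)-\bar d_s\big)H^{-1}a^*\Big).
\]
The vectors in parentheses are martingale differences of norm at most $\rho_a+2\norm{a^*}$. Summing over the distinct eigenvalues $\lambda_i$ of $H$, we have
\[
\sum_{j\ge0}\norm{\eta R^jH}^2\le\sum_i\frac{\eta^2\lambda_i^2}{1-(1-\eta\lambda_i)^2}\le\sum_i\eta\lambda_i\le\eta k .
\]
So \eqref{azuma} and a union bound give $\PP(\cG_T^c)\le2Te^{-4\ell}\le\delta/2$. The claims about $D_t$ follow from $0\le\bar d_s\le1/2$, from $\eta H\sum_{j<t}R^j=I-R^t$, and from $\eta\lambda\sum_{j<t}R^j\preceq(1-r^t)I$.
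\end{proof}

\section{Proofs for Phase I}\label{app_I}

\subsection{Proof of Lemma \ref{lem_noise}}

We drop the index $t$ and condition on $\cF_t$. The point $u$ is uniform on $\BB_w(\rho_w)$, which contains $\BB_0(\rho_w-1)$. It falls in the smaller ball with probability $(1-1/\rho_w)^p\ge1-\frac1{6p}$. Given this event, $\hat u$ is uniform on the sphere, so $\psi$, $\cos\psi$ and $\cos^2\psi$ have means $\pi/2$, $0$ and $1/p$. Since $g$ and $\pi-\psi$ are nonnegative, \eqref{g} and $p\ge2$ give
\[
\EE\,g(\psi)\ge\Big(1-\frac1{6p}\Big)\Big(1+\frac1{2p}\Big)\ge1+\frac1{4p},\qquad
\EE(\pi-\psi)\ge\frac{11}{12}\cdot\frac\pi2\ge1.4 .
\]
The first inequality proves the bound on $\bar d$, because $4(\pi-1)\le9$.

The reflection $J=I-2P$ fixes $w$, preserves the law of $u$, and changes the signs of $P\xi$ and $P\hat u$. Since $b$ is independent of $u$, the last two terms of \eqref{v} have mean zero. Hence
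\[
\EE\,v^\top w^*=\frac{a^\top a^*}{2\pi}\Big(\EE(\pi-\psi)\,\sin^2\phi+\EE\big[\sin\psi\;\hat u^\top Pw^*\big]\Big).
\]
Let $\psi'=\angle(Ju,w^*)=\angle(u,Jw^*)$. Then $\sin\psi$ and $\sin\psi'$ are the distances from $w^*$ and $Jw^*$ to the line $\RR u$. They differ by at most $\norm{w^*-Jw^*}=2\sin\phi$. Therefore
\[
\EE\big[\sin\psi\;\hat u^\top Pw^*\big]=\tfrac12\,\EE\big[(\sin\psi-\sin\psi')\,\hat u^\top Pw^*\big]\ge-\sin^2\phi .
\]
The drift bound follows from $0.4/(2\pi)\ge1/16$.\qed

\subsection{Proof of Lemma \ref{lem_size}}

Write \eqref{a} as $a_t=(I-D_t)a^*+\zeta_t$. Lemmas \ref{lem_a} and \ref{lem_noise} give $0\preceq D_t\preceq(1-\frac1{9p})I$. For $t\ge t_0$ we have $r^t\le e^{-\ell}\le\eta$. So on $\cG_t$, for small $c_1$,
\[
\norm{\zeta_t}\le3\eta\norm{a^*}+\nu\le C\sqrt{k\eta\ell}\le\frac{\norm{a^*}}{90kp}.
\]
Hence $a_t^\top a^*\ge(\frac1{9p}-\frac1{90p})\norm{a^*}^2=m_a$. Also $\norm{a_t}\le2\norm{a^*}$, which gives $a_t^\top a^*\le M_a$. Since $\one$ is an eigenvector of $D_t\succeq0$, we have $(\one^\top a^*)\one^\top(a_t-a^*)\le(\one^\top a^*)\one^\top\zeta_t\le k\norm{a^*}\norm{\zeta_t}\le m_a$. This proves \eqref{out}. Using $\norm{HD_t}\le1/2$, we also get
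\begin{equation}\label{Hnorm}
\norm{H^{1/2}(a_t-a^*)}^2\le\norm{a_t-a^*}\,\norm{H(a_t-a^*)}\le2\norm{a^*}^2 .
\end{equation}

Since $\norm{b_t}\le C$, formula \eqref{v} shows that
\begin{equation}\label{main_term}
\norm{v_t+(b_t^\top Hb_t)P_t\xi_t}\le Ck,
\end{equation}
and in particular $\norm{v_t}\le Ck\rho_w$. Let $h(a)=(\EE_\epsilon\norm{H^{1/2}(a+\epsilon)}^4)^{1/4}$. A uniform vector in $\BB_0(\rho)\subset\RR^m$ has covariance $\rho^2I/(m+2)$. Thus $h(a)^2\ge\lambda\,\EE\norm{a+\epsilon}^2\ge\lambda\rho_a^2/3$ for every $a$, and by independence
\[
\big(\EE_t\norm{(b_t^\top Hb_t)P_t\xi_t}^2\big)^{1/2}=h(a_t)^2\rho_w\sqrt{\tfrac{p-1}{p+2}} .
\]
The square root lies in $[1/2,1]$. For large $C_w$, the error $Ck$ in \eqref{main_term} is therefore at most half of this quantity. By Minkowski's inequality and \eqref{Hnorm}, $|h(a_t)-h(a^*)|\le C$. Both numbers are at least $c$, so their ratio lies between two positive constants. We conclude that
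\[
c\,h(a^*)^4\rho_w^2\le\EE_t\norm{v_t}^2\le C\,h(a^*)^4\rho_w^2=:S .
\]
The range of $S$ follows from $c\le h(a^*)^2\le Ck$.\qed

\subsection{Proof of Lemma \ref{lem_escape}}

Let $y_t=1+\cos\phi_t\ge0$, and consider the Laplace transform
\[
\Lambda_t(\theta)=\EE\big[e^{-\theta y_t};\,\cG_t\big],\qquad\theta\ge0 .
\]
It is nonincreasing in $\theta$ and at most $1$. Let $\Theta=\mu/(18\eta S)$, so that $35\ell\le\Theta\le1/\eta$.

\medskip
\noindent\textbf{Step 1:} We show that for $t\ge t_0$ and $1\le\theta\le\Theta$,
\begin{equation}\label{laplace}
\Lambda_{t+1}(\theta)\le e^{-\kappa\theta\eta^2S/6}\,\Lambda_t\big((1+\eta\mu/4)\theta\big)+2e^{-3\theta/2}.
\end{equation}
Work on $\cG_t$. Let $\Delta=y_{t+1}-y_t$, $z=\eta^2\norm{v_t}^2$ and $q=\sqrt{1+z}-1$. Projection onto the unit ball is nonexpansive, so $\theta|\Delta|\le\theta\sqrt z\le1/18$. In particular, $z/3\le q\le z/2$. From $(1+q)w_{t+1}=w_t+\eta v_t$ and $|v_t^\top w^*|\le\norm{v_t}\sin\phi_t$ we get
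\[
\Delta=\eta\,v_t^\top w^*-q\cos\phi_{t+1},\qquad\Delta^2\le2z\sin^2\phi_t+2q^2 .
\]
Since $e^{-s}\le1-s+s^2$ for $|s|\le1$, it follows that
\[
e^{-\theta\Delta}\le1-\theta\eta\,v_t^\top w^*+2\theta^2z\sin^2\phi_t+\theta q\,(\cos\phi_{t+1}+2\theta q).
\]
Here $\cos\phi_{t+1}+2\theta q\le\cos\phi_t+\sqrt z+\theta z\le y_t-1/2$. So the last term is at most $\theta z(y_t/2-1/6)$.

If $y_t\le3/2$, then $\sin^2\phi_t=y_t(2-y_t)$ lies in $[y_t/2,2y_t]$. Using $1\le\theta\le\Theta$, we obtain
\[
\EE_t\,e^{-\theta\Delta}\le1-\theta\eta y_t\Big(\frac\mu2-\frac92\theta\eta S\Big)-\frac{\kappa\theta\eta^2S}6
\le\exp\Big(-\frac{\theta\eta\mu y_t}4-\frac{\kappa\theta\eta^2S}6\Big).
\]
If $y_t>3/2$, then $e^{-\theta y_{t+1}}\le e^{1/18}e^{-3\theta/2}\le2e^{-3\theta/2}$. Since $\cG_{t+1}\subseteq\cG_t$, the two cases give \eqref{laplace}.

\medskip
\noindent\textbf{Step 2:} We iterate \eqref{laplace} backwards in time, along the values
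\[
\theta_j=\min\big\{\Theta,\ 35\ell\,(1+\eta\mu/4)^j\big\}.
\]
For $t\ge t_0+n$, the monotonicity of $\Lambda_t$ in $\theta$ yields
\[
\Lambda_t(\theta_0)\le\exp\Big(-\frac{\kappa\eta^2S}6\sum_{j<n}\theta_j\Big)+2n\,e^{-3\theta_0/2}.
\]
Since $\Theta\le e^\ell$, we have $\theta_j=\Theta$ for all $j\ge8\ell/(\eta\mu)$. Each such $j$ contributes $-\kappa\eta\mu/108$ to the exponent. So the choice
\[
n=\Big\lceil\frac{8\ell}{\eta\mu}\Big\rceil+\Big\lceil\frac{162\,\theta_0}{\kappa\eta\mu}\Big\rceil
\]
gives $\Lambda_t(\theta_0)\le3n\,e^{-3\theta_0/2}$. If $\phi_t>5\pi/12$, then $y_t<1.3$. By Markov's inequality,
\[
\PP\big(\cG_t\cap\{\phi_t>5\pi/12\}\big)\le3n\,e^{-\theta_0/5}=3n\,e^{-7\ell}.
\]
The sum over $t\in[t_0+n,T]$ is at most $3T^2e^{-7\ell}\le\delta/2$.\qed

\section{Proof for Phase II}\label{app_II}

\begin{proof}[Proof of Lemma \ref{lem_w}]
Adding a vector of norm $s<1$ to a vector of norm at least $1$ turns the latter by at most $\arcsin s\le2s$. This gives $\psi_t\le\phi_t+2\rho_w$.

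From now on, work on $\cG_T$ with $t<T$, and take $c_2$ small. Lemma \ref{lem_a} gives $\norm{b_t}\le C$. Also $\norm{P_t\hat u_t}=\norm{P_t\xi_t}/\norm{u_t}\le2\rho_w$. So \eqref{v} yields
\[
\norm{v_t-\alpha_tP_tw^*}\le Ck\rho_w,\qquad\text{where }\ \alpha_t=\frac{\pi-\psi_t}{2\pi}\,b_t^\top a^*\ \text{ and }\ \eta|\alpha_t|\le1 .
\]
The vector $w_t+\eta\alpha_tP_tw^*$ has norm at least $1$. Its direction is that of $w_t$, turned towards $w^*$ by the signed angle $\arctan(\eta\alpha_t\sin\phi_t)\le\phi_t$. Hence, if $\phi_t\le\pi/2$,
\begin{equation}\label{angle}
\phi_{t+1}\le\phi_t-\arctan(\eta\alpha_t\sin\phi_t)+C\eta k\rho_w .
\end{equation}

We prove by induction that $\phi_t\le1.35$, starting from $\phi_0\le5\pi/12<1.31$. Suppose this holds up to time $t$. Then $\psi_s\le1.4$ for all $s\le t$ and all values of $\xi_s$. By \eqref{g}, $g(\psi_s)\ge1.26$, so $\bar d_s\le0.9\lambda$ and $D_t\preceq0.9(1-r^t)I$. Next,
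\[
R^t=r^tI-(r^t-r_1^t)\frac{\one\one^\top}k,\qquad\text{where }\ r_1=r-\frac{\eta k}{2\pi}\in[0,r].
\]
The last condition in \eqref{start} therefore gives $(a^*)^\top R^t(a_0-a^*)\ge-r^t\norm{a^*}^2$. Inserting both bounds into \eqref{a}, we get
\[
b_t^\top a^*\ge\tfrac1{10}(1-r^t)\norm{a^*}^2-(\nu+\rho_a)\norm{a^*}.
\]
Since $(\pi-\psi_t)/(2\pi)\in[1/4,1/2]$, it follows that $\alpha_t\ge\frac1{40}(1-r^t)\norm{a^*}^2-Cc_2$.

Let $t_1=\lceil3/\eta\rceil$. If $t<t_1$, then by \eqref{angle} each step so far has increased the angle by at most $Cc_2\eta$. So $\phi_{t+1}\le1.31+4Cc_2\le1.35$. If $t\ge t_1$, then $r^t\le1/e$, so $\alpha_t\ge\norm{a^*}^2/80$. Using $\arctan s\ge\pi s/4$ on $[0,1]$ and $\sin\phi_t\ge2\phi_t/\pi$ in \eqref{angle}, we obtain
\begin{equation}\label{contract}
\phi_{t+1}\le\Big(1-\frac{\eta\norm{a^*}^2}{160}\Big)\phi_t+C\eta k\rho_w .
\end{equation}
Since $k\rho_w\le c_2$, this again gives $\phi_{t+1}\le1.35$, and the induction is complete. Iterating \eqref{contract} from time $t_1$ proves the lemma.
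\end{proof}

\section{The Logarithm in the Phase I Step Size}\label{app_log}

This appendix is not used in the convergence proof. For fixed $p$ and $\delta$, and $\rho_w=C_wkp^2$, Theorem \ref{thm_I} allows $\eta$ of order $k^{-4}/\log k$. Without the logarithm, the filter does not stay near $w^*$.

\begin{proposition}\label{prop_log}
Fix $p\ge2$, $\rho_a>0$ and any large enough $C_w$. Let $a^*=\one/\sqrt k$, $\norm{a_0}\le2$, $\rho_w=C_wkp^2$ and $\eta=\omega k^{-4}$. Suppose $\omega=\omega(k)$ is bounded and $\omega\log k\to\infty$. Then
\[
\PP\big(\phi_t\le5\pi/12\text{ for all }t\in[k/\eta,2k/\eta]\big)\to0\qquad\text{as }k\to\infty .
\]
\end{proposition}

For large $k$, this interval lies after $\tilde O(p/\eta)$ and well before $\eta^{-2}$.

\begin{proof}
Constants may now depend on all the fixed quantities. Take $\delta=1/k$. Then $k^3p^2\eta\ell\to0$, so Lemma \ref{lem_size} applies to all $t\ge k/\eta$ when $k$ is large. Fix a unit vector $\bar w$ orthogonal to $w^*$, and let $x_t=\bar w^\top w_t$.

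On the event $\cG_t\cap\{\phi_t\le5\pi/12\}$, we have $\norm{P_t\bar w}\ge\cos\phi_t\ge1/4$. Also $\EE_t\,b_t^\top Hb_t\ge a_t^\top Ha_t\ge ck$ by \eqref{Hnorm}. So \eqref{main_term} gives $\EE_t(\bar w^\top v_t)^2\ge ck^4$ and $\norm{v_t}\le Ck^2$. The last two terms of \eqref{v} have mean zero, so $\norm{\EE_tv_t}\le C$. As in the proof of Lemma \ref{lem_escape}, the increment $\Delta=x_{t+1}-x_t$ equals $\eta\bar w^\top v_t-qx_{t+1}$, with $0\le q\le C\omega\eta$. Hence
\[
|\Delta|\le C\omega k^{-2},\qquad|\EE_t\Delta|\le C\eta,\qquad\EE_t\Delta^2\ge c\,\omega\eta .
\]
Let $\theta=C'/\omega$ with $C'$ a large constant. Since $e^s\ge1+s+s^2/3$ for $|s|\le1$, we get $\EE_te^{\theta\Delta}\ge1+\eta$ for large $k$.

Thus, from time $\lceil k/\eta\rceil$ until the event first fails, $e^{\theta x_t}$ gains at least $\eta e^{-\theta}$ per step in conditional expectation. It never exceeds $e^\theta$, so the expected number of such steps is at most $e^{2\theta}/\eta=k^{o(1)}/\eta$. Markov's inequality and $\PP(\cG_T^c)\le1/k$ finish the proof.
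\end{proof}

\end{document}
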